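# When Is Gradient Descent Exactly Minimax? Orthogonal Adversaries and Curves that Bisect the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear optimization with gradients in the Euclidean unit ball, and ask for which comparator sets gradient descent is exactly minimax optimal. Its tuned worst-case regret is $R\sqrt T$, where $R$ is the circumradius of the set, and for a ball this is known to be the value of the game. We answer the question completely in dimension three. If the set touches its circumscribed sphere along a connected set that leaves no region with more than half of the area, the value is exactly $R\sqrt T$ for every $T$. Otherwise, for some $\epsilon>0$, it is at most $(1-\epsilon)R\sqrt T$ for all large $T$. In every dimension we prove lower bounds that need only connectedness and one symmetry. For example, the value for the cube $[-1,1]^d$ lies between $\sqrt{(d-1)T}$ and $\sqrt{dT}$ at every horizon. Our adversaries are built by repeatedly taking midpoints of chords. In dimension three, a rigidity theorem of symplectic topology keeps this process going, and curve shortening flow gives the converse.

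## 1 Introduction

Online linear optimization is the basic game behind much of sequential prediction. In each round a learner commits to a vector, an adversary reveals a linear loss, and at the end the learner is compared with the best fixed point of a comparator set. The simplest strategy for the learner is gradient descent with a constant step (Zinkevich, 2003).

The way the optimal algorithm depends on the comparator set has mostly been studied up to constant or logarithmic factors (Srebro et al., 2011; Levy and Duchi, 2019; Gatmiry et al., 2024). Exact solutions are much rarer. Abernethy et al. (2008) solved the game for the Euclidean ball in dimension at least three, and McMahan and Abernethy (2013) solved games that split into one-dimensional problems. McMahan and Orabona (2014) treated benchmarks that depend only on a norm. They found that plain gradient descent is *exactly* minimax for the ball in every dimension $d\ge2$, against an adversary who always moves orthogonally to the sum of its earlier moves. Recently, Meunier and Hendrickx (2027) proved that projected gradient descent is exactly optimal among projected span methods when the adversary also chooses the domain, the dimension and the starting point.

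Gradient descent uses nothing about the comparator set except its smallest enclosing ball. We ask *how much of the ball can be removed before some other algorithm does better*. The set is fixed and known, and all algorithms are allowed. The result for $d=2$ shows that keeping one great circle is enough to prevent any improvement. It turns out that neither flatness nor rotational symmetry is needed.

In Section 4 we construct orthogonal adversaries in two new cases. In the first, the comparator set contains a connected set invariant under an isometry that fixes only the origin. In the second, the dimension is three and the only hypothesis concerns area. Section 5 applies the first case to the cube and to the polytopes of rankings, subsets and matchings, and shows how little can be gained over gradient descent on these sets.

Section 6 contains our main result: in dimension three, the area condition is also necessary. For example, suppose the comparator set is the convex hull of a smooth simple closed curve on its circumscribed sphere. *If the curve bisects the area of the sphere, as the seam of a tennis ball does, gradient descent is exactly minimax at every horizon. If it does not, even the leading constant can be improved.* Table 1 collects the results. We do not obtain a characterization in dimensions four and higher.

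| | Comparator set | Value of the $T$-round game | Source |
|---|---|---|---|
| (A) | Any set | $\le R\sqrt T$ | Gradient descent |
| (B) | Ball, $d\ge2$ | $=R\sqrt T$ | Abernethy et al. (2008); McMahan and Orabona (2014) |
| (C) | $K$ contains a continuum $C=-C$ | $=R\sqrt T$ | Theorem 2 |
| (D) | $d=3$, $K$ contains a balanced continuum | $=R\sqrt T$ | Theorem 4 |
| (E) | $d=3$, any other set | $\le(1-\epsilon)R\sqrt T$ for large $T$ | Theorem 10 |
| (F) | Unit $\ell_p$ ball, $2\le p\le\infty$ | $\ge(1-1/d)^{1/2-1/p}R\sqrt T$ | Section 5 |

**Table 1.** Here $R$ is the circumradius, and $K$ is the set of directions in which the comparator set touches its circumscribed sphere. A continuum is *balanced* if no region of its complement has more than half of the sphere's area. All rows except (E) hold for every $T$.

Our tools come from several areas. Section 3 uses the pusher–chooser strategy of Spencer (1977), whose connection with curvature flow was found by Kohn and Serfaty (2006). The corresponding connection for martingales is due to Buckdahn et al. (2001) and Soner and Touzi (2003); see also Larsson and Ruf (2024). Gage (1990) showed that a bisecting curve on the sphere remains bisecting under curve shortening flow and never disappears. These facts suggest the area criterion as $T\to\infty$, but they do not give exact values at finite horizons. For that we prove a discrete counterpart of Gage's theorem. The idea of treating a question about chords as an intersection problem for Lagrangian tori follows Greene and Lobb (2021).

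## 2 Notation and Problem Formulation

Throughout, $d\ge2$, the norm is Euclidean, and $\mathbb S^{d-1}$ is the unit sphere of $\mathbb R^d$. A *continuum* is a nonempty compact connected set. We will use the fact that a bounded sequence of continua has a subsequence converging to a continuum in the Hausdorff metric. A *disc* is a smoothly embedded closed disc in $\mathbb S^2$. The sphere $\mathbb S^2$ has area $4\pi$.

The comparator set $\mathcal W\subset\mathbb R^d$ is compact and convex, with more than one point. In round $t$ the player picks $w_t\in\mathbb R^d$, and the adversary then picks $g_t$ with $\|g_t\|\le1$. We write $\theta_t=-(g_1+\dots+g_t)$ and
$$\operatorname{Regret}(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle .$$
Regret is unchanged when $\mathcal W$ and the plays are translated together. We therefore center the smallest ball containing $\mathcal W$ at the origin, and call its radius $R$. The *contact set* is
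$$K=\{x\in\mathbb S^{d-1}:Rx\in\mathcal W\}.$$

**The minimax view.** With the benchmark $B(\theta)=\max_{u\in\mathcal W}\langle u,\theta\rangle$, the value of the game is
$$V_T(\mathcal W)=\min_{w_1}\max_{g_1}\cdots\min_{w_T}\max_{g_T}\Big(\sum_{t=1}^T\langle g_t,w_t\rangle+B(\theta_T)\Big).$$
Requiring $w_t\in\mathcal W$ would not change this value, by the reduction of Cutkosky (2020).

For an unconstrained player, each round's minimax problem equals a maximum over mean-zero distributions of $g_t$ (McMahan and Abernethy, 2013; McMahan and Orabona, 2014, Section 4). Hence
$$V_T(\mathcal W)=\max_M\ \mathbb E\,B(M_T),\tag{1}$$
where $M$ ranges over martingales with $M_0=0$ and increments of norm at most one. Such martingales satisfy
$$\mathbb E\|M_n\|^2\le n,\qquad \mathbb E\|M_n\|^4\le3n^2.\tag{2}$$
The second bound follows by induction from $\mathbb E\|M_{n+1}\|^4\le\mathbb E\|M_n\|^4+6\,\mathbb E\|M_n\|^2+1$.

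**Gradient descent.** The strategy $w_{t+1}=w_1+\eta\theta_t$ has
$$\operatorname{Regret}(u)=\langle\theta_T,u-w_1\rangle-\frac\eta2\|\theta_T\|^2+\frac\eta2\sum_{t=1}^T\|g_t\|^2 .$$
Taking $w_1=0$ and $\eta=R/\sqrt T$ gives
$$V_T(\mathcal W)\le R\sqrt T.\tag{3}$$
No other tuning does better. Indeed, some $u\in\mathcal W$ has $\|u-w_1\|\ge R$. Since $d\ge2$, unit gradients can produce a vector $\theta_T$ of length $\sqrt T$ in the direction of $u-w_1$, and the regret is then $\|u-w_1\|\sqrt T$. So gradient descent is minimax precisely when equality holds in (3).

## 3 Chords and the Orthogonal Adversary

On the ball, any orthogonal unit move is optimal for the adversary. On a smaller set, the adversary must also steer $\theta_T$ toward a direction in which a good comparator exists. We plan this backward from the last round.

Write $C'\prec C$ if every $x\in C'$ is a convex combination of points of $C$ at distance exactly one from $x$. The basic example is $\operatorname{mid}(C)\prec C$, where
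$$\operatorname{mid}(C)=\Big\{\tfrac{a+b}2:\ a,b\in C,\ \|a-b\|=2\Big\}.$$
If $C$ lies on the sphere of radius $r\ge 1$, then $\operatorname{mid}(C)$ lies on the sphere of radius $\sqrt{r^2-1}$.

**Lemma 1.** *Let $\kappa\ge0$ and $\eta>0$. Suppose the nonempty sets $C_t\subseteq\sqrt{t+\kappa}\;\mathbb S^{d-1}$ satisfy $C_0\prec C_1\prec\dots\prec C_T$ and $\eta C_T\subseteq\mathcal W$. Then $V_T(\mathcal W)\ge\eta T$.*

*Proof.* Fix $x_0\in C_0$. Suppose the adversary has reached $x_{t-1}\in C_{t-1}$ and sees $w_t$. The origin is a convex combination of unit vectors $x_{t-1}-a$ with $a\in C_t$. So there is $x_t\in C_t$ for which $g_t=x_{t-1}-x_t$ is a unit vector and $\langle g_t,w_t+\eta x_0\rangle\ge0$. With these moves, $\theta_T=x_T-x_0$, and
$$\operatorname{Regret}(\eta x_T)=\eta\big(\|x_T\|^2-\|x_0\|^2\big)+\sum_{t=1}^T\langle g_t,w_t+\eta x_0\rangle\ge\eta T.\qquad\blacksquare$$

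When $\kappa=0$ we have $x_t=\theta_t$ and $\|\theta_t\|^2=t$, so every $g_t$ is orthogonal to $\theta_{t-1}$. The difficulty in using the lemma is that the backward construction may produce the empty set. We need a property of $C_t$ that can be passed on to $C_{t-1}$.

## 4 Minimax Adversaries for Non-Radial Benchmarks

We give two such properties. In each case we state the lower bound first and then the lemmas that support it. Omitted proofs are in the Appendix.

### 4.1 The case of a symmetric continuum

Let $A$ be an orthogonal map of $\mathbb R^d$, and let $\kappa\ge0$ satisfy
$$(1+\kappa)\,\|Ax-x\|^2\ge4\|x\|^2\qquad\text{for all }x.\tag{4}$$
Such a $\kappa$ exists whenever $A$ fixes only the origin. For $A=-I$ we can take $\kappa=0$.

**Theorem 2.** *Assume (4). Suppose $\mathcal W$ contains a continuum $C$ with $AC=C$, and $\|u\|\ge R_0>0$ for all $u\in C$. Then, for every $T\ge1$,*
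$$V_T(\mathcal W)\ge\frac{R_0\,T}{\sqrt{T+\kappa}}.$$
*In particular, if the contact set contains a continuum $C=-C$, then $V_T(\mathcal W)=R\sqrt T$ for every $T$.*

The backward step is the following.

**Lemma 3.** *Let $A$ be orthogonal, and let $C$ be a continuum with $AC=C$ and $\|Ax-x\|\ge2$ on $C$. Then $\operatorname{mid}(C)$ contains a continuum $C'$ with $AC'=C'$.*

*Proof of Theorem 2.* The point of least norm in $\operatorname{conv}C$ is fixed by $A$, so it is the origin. Hence the continuum $\hat C=\{u/\|u\|:u\in C\}$ satisfies $R_0\hat C\subseteq\mathcal W$.

Put $C_T=\sqrt{T+\kappa}\,\hat C$. For $t\ge1$, condition (4) gives $\|Ax-x\|\ge2$ on the sphere of radius $\sqrt{t+\kappa}$. Lemma 3 therefore produces $C_{T-1},\dots,C_0$ in turn. Apply Lemma 1 with $\eta=R_0/\sqrt{T+\kappa}$. The last assertion follows from (3). $\blacksquare$

### 4.2 The case of a balanced continuum, and Lagrangian tori

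A continuum $C\subseteq\mathbb S^2$ is *balanced* if every connected component of $\mathbb S^2\setminus C$ has area at most $2\pi$. A *bisecting curve* is the boundary of a disc of area $2\pi$. Bisecting curves are balanced, and so is any connected graph drawn on the sphere with no face larger than a hemisphere.

**Theorem 4.** *Let $d=3$, let $C$ be a balanced continuum, and suppose $R_0C\subseteq\mathcal W$ for some $R_0>0$. Then $V_T(\mathcal W)\ge R_0\sqrt T$ for every $T\ge1$.*

There is a classical reason to expect area to matter. When a chord of fixed length slides around a convex plane curve, the area enclosed by its midpoint depends only on the original area and the length of the chord (Holditch, 1858). For general curves, however, the locus of midpoints need not be a simple curve, and a signed area does not control the regions of its complement. Our proof uses three lemmas instead.

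Call a compact subset of $\mathbb S^2$ *small* if it is covered by the interiors of finitely many pairwise disjoint discs, each of area less than $2\pi$. Their total area is unrestricted.

**Lemma 5.** *A compact subset of $\mathbb S^2$ that is not small contains a balanced continuum.*

The second lemma is the main step.

**Lemma 6.** *Let $\Gamma$ be a bisecting curve and $1\le r<2$. Then the set of spherical midpoints*
$$\operatorname{Mid}_r(\Gamma)=\Big\{\tfrac{a+b}{r}:\ a,b\in\Gamma,\ \|a+b\|=r\Big\}$$
*is not small.*

To prove it, we view a chord as a point of $\mathbb S^2\times\mathbb S^2$. The chords of $\Gamma$ form one Lagrangian torus. The chords of a given length whose midpoints lie on the equator form another. A rescaling turns these, on the relevant part of the space, into two tori that are known to be inseparable by Hamiltonian isotopies.

The third lemma passes from curves to arbitrary balanced continua.

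**Lemma 7.** *For every balanced continuum $C$ and every $t\ge2$, there is a balanced continuum $C'$ with $\sqrt{t-1}\,C'\prec\sqrt t\,C$.*

*Proof of Theorem 4.* Start from $C_T=\sqrt T\,C$. Lemma 7 gives $C_1\prec\dots\prec C_T$ with every $C_t/\sqrt t$ balanced. The origin lies in $\operatorname{conv}C_1$, since otherwise $C_1$ would lie in a cap smaller than a hemisphere. Thus $\{0\}\prec C_1$. Apply Lemma 1 with $\kappa=0$ and $\eta=R_0/\sqrt T$. $\blacksquare$

This adversary forces $\theta_T\in\sqrt T\,C$ while the player never has a negative loss. So in the unconstrained game with *any* benchmark $B$ on $\mathbb R^3$, the value is at least $\inf_{x\in C}B(\sqrt T\,x)$ for every balanced $C$.

## 5 A Family of Polytopes where Gradient Descent is Nearly Minimax

A polytope has a finite contact set, but its edges may stay close to the circumscribed sphere. Theorem 2 then applies to the edges.

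**Corollary 8.** *Let $\mathcal W$ be a polytope whose vertices all have norm $R$, and let $\ell$ be the least distance between two vertices. Suppose the graph joining vertices at distance $\ell$ is connected, and $A\mathcal W=\mathcal W$ for an orthogonal map satisfying (4). Then*
$$\sqrt{R^2-\frac{\ell^2}{4}}\;\frac{T}{\sqrt{T+\kappa}}\ \le\ V_T(\mathcal W)\ \le\ \sqrt{R^2-\frac{\ell^2}{512}}\;\sqrt T .$$
*The lower bound holds for all $T$, and the upper bound for $T\ge48R^2/\ell^2$.*

The upper bound uses only the separation of the vertices.

**Lemma 9.** *If the vertices of a polytope $\mathcal W$ have norm $R$ and pairwise distances at least $\ell$, then $V_T(\mathcal W)\le\big(R-\frac{\ell^2}{512R}\big)\sqrt T$ for all $T\ge48R^2/\ell^2$.*

*Proof of Corollary 8.* The segments of length $\ell$ between vertices form an $A$-invariant continuum, on which $\|u\|^2\ge R^2-\ell^2/4$. Theorem 2 gives the lower bound. The upper bound follows from Lemma 9 and $\ell\le2R$. $\blacksquare$

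So for long horizons, the best algorithm improves the squared leading constant of gradient descent by $\Theta(\ell^2)$, however large $R$ is. Here are four standard examples, with $n\ge3$ and $0<k<n$. Each is centered and regarded as a subset of its linear span, which by (1) does not change the value.

| Polytope | $R^2$ | $R^2-\ell^2/4$ | $A$ | $\kappa$ |
|---|---|---|---|---|
| Cube $[-1,1]^d$ | $d$ | $d-1$ | $-I$ | $0$ |
| Permutahedron on $n$ items | $(n^3-n)/12$ | $R^2-\frac12$ | $-I$ | $0$ |
| $k$-subsets of $n$ items | $k(n-k)/n$ | $R^2-\frac12$ | cyclic shift | $\cot^2(\pi/n)$ |
| $n\times n$ doubly stochastic matrices | $n-1$ | $n-2$ | cyclic shift of rows | $\cot^2(\pi/n)$ |

For the cube we obtain, for all $d\ge2$ and $T\ge1$,
$$\sqrt{(d-1)T}\ \le\ V_T([-1,1]^d)\ \le\ \sqrt{dT}.$$
By comparison, the usual adversary that plays random signs along a diameter gives only $\sqrt{2dT/\pi}$ asymptotically.

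The same edges handle the unit $\ell_p$ ball for $2\le p<\infty$. A point $x$ on an edge of the cube has $\|x\|_p^p\le\|x\|^2$. Hence $x/\|x\|_p$ has Euclidean norm at least $(d-1)^{1/2-1/p}$, while $R=d^{1/2-1/p}$. Theorem 2 gives row (F) of Table 1.

## 6 A Complete Characterization in Dimension Three

We now show that in $\mathbb R^3$, Theorem 4 accounts for every set on which gradient descent is even asymptotically optimal.

**Theorem 10.** *Let $\mathcal W\subset\mathbb R^3$ be compact and convex, with circumradius $R>0$ and contact set $K$. The following are equivalent.*

1. *$V_T(\mathcal W)=R\sqrt T$ for every $T\ge1$.*
2. *$\limsup_{T\to\infty}V_T(\mathcal W)/\sqrt T=R$.*
3. *$K$ contains a balanced continuum.*

Necessity follows from two lemmas. The first says that a nearly optimal adversary becomes orthogonal in the limit. The second says that an orthogonal adversary in continuous time cannot be sure of ending in a small set.

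**Lemma 11.** *If $\limsup_T V_T(\mathcal W)/\sqrt T=R$, there is a continuous martingale $(X_t)_{0\le t\le1}$ such that, almost surely, $\|X_t\|^2=t$ for all $t$ and $X_1\in K$.*

**Lemma 12.** *If $K\subset\mathbb S^2$ is small, no such martingale exists.*

*Proof of Theorem 10.* Theorem 4 and (3) show that 3 implies 1. Clearly 1 implies 2. If 2 holds, then $K$ is not small by Lemmas 11 and 12, and Lemma 5 gives 3. $\blacksquare$

Lemma 11 uses compactness, so when condition 3 fails the theorem gives a positive gap but no formula for it.

For an example, let $f$ be continuous and $2\pi$-periodic with $|f|<1$, and let $\mathcal W_f$ be the convex hull of the curve
$$\vartheta\mapsto\Big(\sqrt{1-f(\vartheta)^2}\cos\vartheta,\ \sqrt{1-f(\vartheta)^2}\sin\vartheta,\ f(\vartheta)\Big).$$
The part of the sphere below the curve has area $2\pi+\int_0^{2\pi}f$. Therefore
$$V_T(\mathcal W_f)=\sqrt T\ \text{ for all }T\quad\Longleftrightarrow\quad\int_0^{2\pi}f(\vartheta)\,d\vartheta=0 .$$
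Take $f(\vartheta)=c+\frac12\cos2\vartheta$ with $|c|<\frac12$. Each of these curves contains two antipodal points, so tuned gradient descent has worst-case regret $\sqrt T$ on all of them. It is asymptotically minimax only for $c=0$, and there it is exactly minimax at every horizon.

The theorem also settles the plane. A proper closed subset of a great circle contains no balanced continuum. So round discs are the only planar comparator sets for which gradient descent has the optimal leading constant.

## A Proofs

### A.1 Proof of Lemma 3

Fix $x\in C$ and $0<\epsilon<1/4$. The open $\epsilon$-neighborhood of $C$ is connected and $A$-invariant. Choose a path $\gamma$ in it, parametrized by $[0,1]$, from $x$ to $Ax$. Extend it to $\mathbb R$ by $\gamma(y+1)=A\gamma(y)$. The function
$$F(y,z)=\|\gamma(y+z)-\gamma(y)\|$$
is well defined on the annulus $(\mathbb R/\mathbb Z)\times[0,1]$. It satisfies $F(y,0)=0$ and $F(y,1)\ge2-2\epsilon$.

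Take a smooth function uniformly within $\epsilon$ of $F$, and a regular value of it in $(2-4\epsilon,\,2-3\epsilon)$. The level set is a finite union of disjoint embedded circles in the interior of the annulus, and it separates the two boundary circles. So one of these circles is noncontractible. It lifts to a path from some $(y_0,z_0)$ to $(y_0+1,z_0)$.

Map this path by $(y,z)\mapsto(\gamma(y),\gamma(y+z))$. We obtain a continuum of pairs whose entries are within $\epsilon$ of $C$ and whose distance is within $5\epsilon$ of $2$. It contains some pair together with its image under $A\times A$.

Let $\epsilon\to0$ along a subsequence on which these continua and the distinguished pairs converge. The limit is a continuum in $\{(a,b)\in C\times C:\|a-b\|=2\}$ containing a pair $(a_0,b_0)$ and also $(Aa_0,Ab_0)$. Thus $m=(a_0+b_0)/2$ and $Am$ lie in the same component $C'$ of the compact set $\operatorname{mid}(C)$. Since $A$ permutes the components of this set, $AC'=C'$. $\blacksquare$

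### A.2 Proof of Lemma 5

Let $K$ be compact and not small. We may assume $K\neq\mathbb S^2$, since the sphere is balanced. Choose a smooth $\xi\ge0$ with zero set $K$, and regular values $c_n\downarrow0$. Each $N_n=\{\xi\le c_n\}$ is a compact surface containing $K$ in its interior. The complement of each component of $N_n$ consists of the interiors of finitely many discs.

Suppose that for some $n$, no component of $N_n$ is balanced. Then each component $Q$ lies in a disc $D_Q$ of area less than $2\pi$, with $\partial D_Q\subseteq\partial Q$. Two discs with disjoint boundaries are nested, are disjoint, or cover the sphere. The last possibility is excluded by area. The maximal discs $D_Q$ therefore show that $K$ is small, a contradiction.

So each $N_n$ has a balanced component $Q_n$. A subsequence converges to a continuum $C\subseteq K$. If a component of $\mathbb S^2\setminus C$ had area greater than $2\pi$, it would contain a compact connected set of area greater than $2\pi$. That set would miss $Q_n$ for large $n$ in the subsequence, which is impossible. Hence $C$ is balanced. $\blacksquare$

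### A.3 Analysis of one round on the sphere: Proofs of Lemmas 6 and 7

The area form on $\mathbb S^2$ gives the Poisson bracket $\{f,g\}(a)=\langle a,\nabla f\times\nabla g\rangle$. On $P=\mathbb S^2\times\mathbb S^2$ we use the sum of the brackets of the two factors. A *Hamiltonian diffeomorphism* is the time-one map of a flow along which functions evolve by $\dot F=\{F,H_s\}$, for a smooth time-dependent function $H_s$.

We use two standard facts about the sphere. First, a disc of area less than $2\pi$ lies in the interior of a disc of area $2\pi$. Second, by Moser's theorem and the fact that every symplectomorphism of $\mathbb S^2$ is Hamiltonian, each bisecting curve is the image of the equator under a Hamiltonian diffeomorphism.

We also use the following known theorem. Define
$$L_0=\{(a,b)\in P:a_3=b_3=0\},\qquad L_1=\{(a,b)\in P:\|a+b\|=1,\ a_3+b_3=0\}.$$

**Theorem A** (Entov and Polterovich, 2006, 2009; Eliashberg and Polterovich, 2010; Leclercq and Zapolsky, 2018). *There is a functional $\zeta:C^\infty(P)\to\mathbb R$ such that:*

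- *(a) $\zeta(F+G)=\zeta(F)+\zeta(G)$ whenever $\{F,G\}=0$;*
- *(b) $\zeta(F\circ\Phi)=\zeta(F)$ for every Hamiltonian diffeomorphism $\Phi$;*
- *(c) $\min_{L_j}F\le\zeta(F)\le\max_{L_j}F$ for $j=0$ and for $j=1$.*

Here $\zeta$ is the symplectic quasi-state of the idempotent $e_+$, and (c) says that both tori are superheavy. For $L_1$, equivalently given by $\langle a,b\rangle=-\frac12$ and $a_3+b_3=0$, this is Theorem 13 in the arXiv version of Leclercq and Zapolsky (2018). The torus $L_0$ is a stem, because every other fiber of $(a_3,b_3)$ is displaced by a rotation of one factor. Stems are superheavy for every nonzero idempotent (Entov and Polterovich, 2009).

**Proof of Lemma 6.**

*Step 1: rescaling chords.* On $P^\circ=\{(a,b)\in P:a\ne b\}$, use the coordinates
$$q=\frac{a-b}{\|a-b\|},\qquad J=a+b .$$
They identify $P^\circ$ with $\{(q,J):\|q\|=1,\ \langle q,J\rangle=0,\ \|J\|<2\}$, with inverse $a,b=J/2\pm\sqrt{1-\|J\|^2/4}\;q$. This is the familiar identification with a disc cotangent bundle of the sphere (see Oakley and Usher, 2016).

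Put $v=a-b$. With summation over $k$, the brackets on $P$ are
$$\{J_i,J_j\}=\varepsilon_{ijk}J_k,\qquad\{J_i,v_j\}=\varepsilon_{ijk}v_k,\qquad\{v_i,v_j\}=\varepsilon_{ijk}J_k .$$
Since $\{J_i,\|v\|\}=0$, we get $\{J_i,q_j\}=\varepsilon_{ijk}q_k$. Also
$$\{q_i,q_j\}=\langle J,\nabla_vq_i\times\nabla_vq_j\rangle=0,$$
because both gradients are orthogonal to $v$, so their cross product is parallel to $v$, and $\langle J,v\rangle=0$.

As $r\ge1$, the map $\Psi(q,J)=(q,J/r)$ is an open embedding of $P^\circ$ into itself. The brackets of the coordinates show that
$$\{F\circ\Psi,\,G\circ\Psi\}=\tfrac1r\{F,G\}\circ\Psi .\tag{5}$$

*Step 2: straightening the curve.* Choose a Hamiltonian flow $\varphi_s$ on $\mathbb S^2$, generated by $H_s$, such that $\varphi_1(\Gamma)$ is the equator. The flow $\varphi_s\times\varphi_s$ is generated by $H_s(a)+H_s(b)$ and preserves $P^\circ$.

Since $r<2$, the trajectories starting in $\{\|J\|=r\}$ sweep out a compact subset of $P^\circ$ for $0\le s\le1$. Multiply the Hamiltonian by a cutoff that equals one near this subset and has compact support in $P^\circ$. Call the result $\tilde H_s$. It has the same trajectories from $\{\|J\|=r\}$.

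Extend $\frac1r\tilde H_s\circ\Psi^{-1}$ by zero to $P$, and let $\Phi$ be the Hamiltonian diffeomorphism it generates. By (5),
$$\Phi(\Psi(a,b))=\Psi(\varphi_1a,\varphi_1b)\qquad\text{whenever }\|a+b\|=r .$$

Suppose $\|J(z)\|=1$ and $\Phi(z)\in L_0$. Then $z=\Psi(a,b)$ for a pair with $a+b=rJ(z)$. The set $L_0\cap P^\circ$ is given by the equations $q_3=J_3=0$, which are unaffected by $\Psi$. Hence $(\varphi_1a,\varphi_1b)\in L_0$, that is, $a,b\in\Gamma$. We have proved
$$z\in\Phi^{-1}(L_0)\ \text{ and }\ \|J(z)\|=1\quad\Longrightarrow\quad J(z)\in\operatorname{Mid}_r(\Gamma).\tag{6}$$

*Step 3: functions of the midpoint.* Fix a smooth $\beta\ge0$ supported in $(\frac12,\frac32)$, with $\beta(1)=1$. For $f\in C^\infty(\mathbb S^2)$, define the smooth function
$$f^\sharp=\beta(\|J\|)\,f(J/\|J\|)$$
on $P$. We claim that $\zeta(f^\sharp)=0$ whenever $f$ is supported in a disc $D$ of area less than $2\pi$.

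Choose a Hamiltonian diffeomorphism $\psi$ of $\mathbb S^2$, generated by $h_s$, that moves the equator off $D$. For functions of $J$ alone, the bracket on $P$ is
$$\{F(J),G(J)\}=\langle J,\nabla F\times\nabla G\rangle .$$
So $\|J\|^2$ commutes with all such functions, and on $\{\|J\|=1\}$ their bracket is the bracket of $\mathbb S^2$. Consequently, the diffeomorphism $\psi^\sharp$ generated by $h_s^\sharp$ satisfies $J\circ\psi^\sharp=\psi\circ J$ on $\{\|J\|=1\}$.

The set $J(L_1)$ is the equator, so $f^\sharp\circ\psi^\sharp$ vanishes on $L_1$. Properties (b) and (c) prove the claim.

*Step 4: the contradiction.* Suppose $\operatorname{Mid}_r(\Gamma)$ is small, with discs $D_1,\dots,D_n$. Choose smooth $f_i\ge0$ supported in $D_i$ whose sum is positive on $\operatorname{Mid}_r(\Gamma)$. Set
$$F=(\|J\|^2-1)^2+\sum_{i=1}^nf_i^\sharp .$$
By (6), $F$ is strictly positive on the compact set $\Phi^{-1}(L_0)$. Properties (b) and (c) give $\zeta(F)>0$.

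On the other hand, the summands of $F$ commute pairwise: the first commutes with every function of $J$, and the others have disjoint supports. The first summand vanishes on $L_1$, so $\zeta$ is zero on it by (c). By Step 3, $\zeta$ is zero on the others. Property (a) gives $\zeta(F)=0$, a contradiction. $\blacksquare$

**Proof of Lemma 7.** Let $c=\sqrt{(t-1)/t}$. For $m\in\mathbb S^2$, let
$$O_m=\{a\in\mathbb S^2:\langle a,m\rangle=c\}.$$
This is a circle with center $cm$ and radius $1/\sqrt t$. Define
$$K'=\{m\in\mathbb S^2:\ cm\in\operatorname{conv}(C\cap O_m)\}.$$
Then $\sqrt{t-1}\,K'\prec\sqrt t\,C$.

By separation in the plane of $O_m$, we have $m\notin K'$ if and only if some closed semicircle of $O_m$ misses $C$. Such a semicircle still misses $C$ after a small rotation of the sphere, so $K'$ is compact. By Lemma 5, it suffices to show that $K'$ is not small.

Suppose it is small, with discs $D_1,\dots,D_n$. The set $Q=\mathbb S^2\setminus\bigcup_i\operatorname{int}D_i$ is a continuum. For each $m\in Q$, some closed semicircle of $O_m$ lies in a component $\Omega(m)$ of $\mathbb S^2\setminus C$. Any two closed semicircles of one circle meet, so $\Omega(m)$ does not depend on the choice of semicircle. Small rotations show that $\Omega(m)$ is locally constant. It is therefore a single component $\Omega$ for all $m\in Q$. Covering $Q$ by finitely many of these rotation neighborhoods, we find a compact set $Y\subset\Omega$ that contains a closed semicircle of $O_m$ for every $m\in Q$.

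Because $C$ is a continuum, $\Omega$ is simply connected, and hence diffeomorphic to the plane. So $Y$ lies in a disc contained in $\Omega$. Because $C$ is balanced, $\Omega$ has area at most $2\pi$, and this disc has area strictly less than $2\pi$. Enlarging it, we obtain a bisecting curve $\Gamma$ disjoint from $Y$.

Take $r=2c\in[\sqrt2,2)$. If $a,b\in\mathbb S^2$ and $a+b=rm$ with $m\in Q$, then $a$ and $b$ are opposite points of $O_m$. At least one of them lies in $Y$, and so not on $\Gamma$. Thus $\operatorname{Mid}_r(\Gamma)$ misses $Q$ and is small, contradicting Lemma 6. $\blacksquare$

### A.4 Proof of Lemma 9

Let $M$ be a martingale as in (1). Put $\eta=R/\sqrt T$ and $Z=\eta M_T$, and let $\delta$ be the distance from $Z$ to the nearest vertex. Since all vertices have norm $R$,
$$2B(Z)=R^2+\|Z\|^2-\delta^2 .$$
We have $\eta^2\le\ell^2/48$ and $\ell\le2R$. So there is an integer $n\le T$ with $v=n\eta^2\in[\ell^2/96,\ \ell^2/32]$.

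Let $Z'$ be a conditionally independent copy of $Z$ given the first $T-n$ steps. Let $\delta'$ be its distance to the nearest vertex, and put $\Delta=\|Z-Z'\|$. Then
$$\mathbb E\|Z\|^2=\eta^2\,\mathbb E\|M_{T-n}\|^2+\tfrac12\mathbb E\Delta^2\le R^2-v+\tfrac12\mathbb E\Delta^2 .$$
The vector $Z-Z'$ is a sum of $2n$ martingale differences of norm at most $\eta$. By (2), $\mathbb E\Delta^2\le2v$ and $\mathbb E\Delta^4\le12v^2$.

If $Z$ and $Z'$ share a nearest vertex, then $\delta+\delta'\ge\Delta$. Otherwise $\delta+\delta'\ge\ell-\Delta$. Hence $\delta+\delta'\ge\Delta$ whenever $\Delta\le\ell/2$, and in all cases
$$(\delta+\delta')^2\ge\Delta^2-4\Delta^4/\ell^2 .$$
It follows that $\mathbb E\delta^2\ge\frac14\mathbb E\Delta^2-\mathbb E\Delta^4/\ell^2$. Combining these estimates,
$$2\,\mathbb EB(Z)\le2R^2-v+\tfrac14\mathbb E\Delta^2+\frac{\mathbb E\Delta^4}{\ell^2}\le2R^2-\frac v2+\frac{12v^2}{\ell^2}\le2R^2-\frac{\ell^2}{256}.$$
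The last inequality holds at both ends of the interval for $v$, and hence throughout by convexity. Divide by $2\eta$ and use (1). $\blacksquare$

### A.5 Proof of Lemma 11

Rescale so that $R=1$. Take a sequence of horizons along which $V_T(\mathcal W)/\sqrt T\to1$. For each, choose an optimal martingale $M$ in (1), and let $X^T$ interpolate linearly between the values $X^T_{k/T}=M_k/\sqrt T$.

By (2), $\mathbb E\|X_t^T-X_s^T\|^4\le c\,|t-s|^2$ for an absolute constant $c$. Kolmogorov's criterion gives a subsequence converging in law to a continuous process $X$ with $X_0=0$. In discrete time, $M_k$ is a martingale and $\|M_k\|^2-k$ is a supermartingale. The fourth-moment bound provides uniform integrability, so both properties pass to the limit. Thus $X$ is a martingale in its natural filtration, $\|X_t\|^2-t$ is a supermartingale, and $\mathbb EB(X_1)=1$.

Now
$$1=\mathbb EB(X_1)\le\mathbb E\|X_1\|\le\tfrac12\big(1+\mathbb E\|X_1\|^2\big)\le1 .$$
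Equality forces $B(X_1)=\|X_1\|=1$ almost surely, which means $X_1\in K$. The supermartingale $\|X_t\|^2-t$ ends at zero, so it is nonnegative. It also starts at zero, so it vanishes identically. $\blacksquare$

### A.6 Proof of Lemma 12

We use the following form of the theory of curve shortening flow.

**Theorem B** (Grayson, 1989; Gage, 1990). *Let $D_1,\dots,D_n$ be disjoint discs in $\mathbb S^2$, each of area less than $2\pi$. Move their boundaries with velocity equal to the geodesic curvature vector. This gives smooth families of discs $D_i(\sigma)$ for $0\le\sigma<e_i$, where each $e_i$ is finite. The discs stay disjoint while they exist, and $D_i(\sigma)$ shrinks to a point as $\sigma\uparrow e_i$.*

Indeed, Grayson's theorem says that an embedded curve either shrinks to a point in finite time or flows forever. By Gauss–Bonnet, the enclosed area $\alpha$ satisfies $\alpha'=\alpha-2\pi$, which rules out the second alternative. Disjointness is the avoidance principle.

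Suppose $K$ is small, with discs $D_1,\dots,D_n$, and that $X$ is a martingale as in Lemma 11. Since $\|X_t\|^2=t$, its quadratic variation has the form $d\langle X\rangle_t=\Sigma_t\,dt$, where
$$\Sigma_t\succeq0,\qquad\operatorname{tr}\Sigma_t=1,\qquad\Sigma_tX_t=0 .$$

*Step 1: $X_t$ has no atoms for $t>0$.* We use the kernel of Huisken (1990). Fix $x\in\mathbb R^3$ and $\epsilon>0$. For $0\le s\le t$, put $\tau=t+\epsilon-s$ and $z=X_s-x$, and let
$$N_s=\tau^{-1/2}\exp\big(-\|z\|^2/(2\tau)\big).$$
By Itô's formula, this bounded process has drift $N_s\,(z^\top\Sigma_sz-\|z\|^2)/(2\tau^2)\le0$. Hence
$$\epsilon^{-1/2}\,\mathbb P(X_t=x)\le\mathbb EN_t\le N_0\le(t+\epsilon)^{-1/2}.$$
Letting $\epsilon\to0$ gives $\mathbb P(X_t=x)=0$.

*Step 2: the direction of $X$ is trapped by the flow.* This is a barrier argument of the kind used by Soner and Touzi (2003). For $s\le0$, put $Y_s=e^{-s}X_{e^{2s}}\in\mathbb S^2$. For a $C^2$ function $G$ on the sphere, $G(Y_s)$ has drift $\operatorname{tr}(\Sigma\operatorname{Hess}G)$. Here $\Sigma=\Sigma_{e^{2s}}$ acts on the tangent plane, and $\operatorname{Hess}$ is the spherical Hessian. This follows from Itô's formula applied to the extension of $G$ that is constant along rays.

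Let $D(\sigma)$ be the union of the discs $D_i(\sigma)$ with $e_i>\sigma$. Suppose $D(\sigma_0)\ne\emptyset$ and no $e_i$ lies in $(\sigma_0,\sigma_1]$. We claim that
$$Y_{-\sigma_0}\in D(\sigma_0)\ \text{ a.s.}\quad\Longrightarrow\quad Y_{-\sigma_1}\in D(\sigma_1)\ \text{ a.s.}\tag{7}$$

Let $\rho(\sigma,y)$ be the spherical distance from $y$ to $D(\sigma)$. Choose $\delta>0$ so that the signed distance to $\partial D(\sigma)$ is smooth within distance $\delta$ of that boundary, for all $\sigma\in[\sigma_0,\sigma_1]$. Where $0<\rho\le\delta$, the Hessian of $\rho$ has eigenvalue zero along $\nabla\rho$ and a bounded eigenvalue $k$ in the orthogonal direction. The flow equation says that $k-\partial_\sigma\rho$ vanishes at the boundary. By smoothness,
$$|k-\partial_\sigma\rho|\le c_1\rho$$
for some constant $c_1$.

Let $\chi$ be a nondecreasing $C^2$ function that equals $x^3$ on $[0,\delta/2]$ and is constant on $[\delta,\infty)$. Then $G=\chi(\rho)$ is $C^2$, is nonnegative, and vanishes exactly on $D(\sigma)$. Writing $p=\nabla\rho^\top\Sigma\,\nabla\rho\in[0,1]$, we have
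$$-\partial_\sigma G+\operatorname{tr}(\Sigma\operatorname{Hess}G)=\chi'(\rho)\,(k-\partial_\sigma\rho)+p\,\big(\chi''(\rho)-k\chi'(\rho)\big)$$
for $0<\rho<\delta$, and the left side is zero elsewhere.

For sufficiently small $\rho$, the first term is at least $-3c_1G$, and the second is $p(6\rho-3k\rho^2)\ge0$. For larger $\rho$, the expression is bounded and $G$ is bounded away from zero. So the left side is at least $-c_2G$ everywhere, for some constant $c_2$.

Therefore $e^{c_2s}G(-s,Y_s)$ is a nonnegative submartingale on $[-\sigma_1,-\sigma_0]$. If it vanishes at the final time $-\sigma_0$, it also vanishes at time $-\sigma_1$. This proves (7).

*Step 3: the discs disappear.* We start with $Y_0=X_1\in D(0)$. Let $e$ be the first extinction time. By (7) and continuity, $Y_{-e}$ almost surely lies in $D(e)$ or at one of the finitely many points to which discs have just shrunk. Step 1 shows that those points have probability zero. So $Y_{-e}\in D(e)$ almost surely.

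Repeat the argument from one extinction time to the next. At the last one, it places $Y$ in the empty set with probability one, a contradiction. $\blacksquare$
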